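# Influence Maximisation by Edge Modification When the Influencer Listens: The Optimal Approximation Ratio under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender can promote a stubborn agent in the Friedkin-Johnsen model by modifying $N$ edges. Each modification moves a fixed fraction of the weight of a different edge to a new source, with self-loops permitted. We ask how much harder it is to choose these edges when the promoted agent is itself influenced by the network. The answer depends on the share $\theta$ of the agent's initial opinion in its own final opinion. First, we show that the worst-case ratio of the existing endorser-based greedy heuristic is exactly $1-e^{-\theta}$. Next, we give a deterministic polynomial-time algorithm with ratio arbitrarily close to $(e-1)\theta/(1+(e-1)\theta)$, which is larger for every $\theta<1$. Finally, assuming the Unique Games Conjecture, we prove that on general weighted digraphs any larger constant ratio is NP-hard, for every fixed rational $\theta\in(0,1]$. The last two results extend to algorithms that may use any fixed multiple of the budget.

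## I. INTRODUCTION

In the Friedkin-Johnsen (FJ) model [2], individuals average the opinions of their neighbours, while stubborn individuals also remain attached to their initial opinions. The share of a stubborn agent's initial opinion in the average final opinion is its influence centrality [3]. Since this share depends on who listens to whom, a platform can change it through recommendations.

### A. Motivation

Shrinate et al. [1] model a recommendation as an edge modification $(a,b,d)$, in which agent $b$ transfers part of its attention from $d$ to $a$. A distinctive feature of their setting is that the promoted agent $s$ belongs to the network and listens to others. They give a topological condition under which one modification helps $s$. They also propose two greedy heuristics for choosing $N$ modifications, which they evaluate by simulation.

When $s$ listens, a modification can help in two ways. It can carry the opinion of $s$ to more agents, and it can shield $s$ from the other stubborn agents. These effects multiply, so the returns on successive modifications can increase, and the usual guarantee for greedy selection does not apply. This raises the question studied here: *how much of the achievable influence is lost to an efficient algorithm because the influencer listens?*

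### B. Related literature

For a promoted opinion that is held fixed, several versions of the problem are submodular, and greedy selection has ratio $1-1/e$ by [4]. Examples are node selection [5] and link addition [6], [7]. Coupette et al. [8] obtain this ratio for a related rewiring problem when enough nodes are unexposed to the unwanted content. These guarantees do not cover a source whose own opinion responds to the intervention.

Our upper and lower bounds use several known ideas. Guarantees of the form $1-e^{-\gamma}$ for functions with submodularity ratio $\gamma$ are due to Das and Kempe [9]. Replacing a ratio by a parametrised difference goes back to Dinkelbach [10], and ratios of two submodular functions are studied in [11].

The ratio $1-1/e$ is optimal for maximum coverage [12]. This does not transfer directly to a single random walk, which forgets its origin at every node. Intercepting one Markovian evader is known to be NP-hard [13], and the related linear threshold problem on acyclic digraphs is APX-hard [14]. We need a sharper gap, in which the optimum intercepts almost every walk, and we derive it from the Unique Games Conjecture (UGC) [15]. A proof of the UGC has been announced in [16], but we keep it as an explicit hypothesis. Our reduction uses the influence decoding of [17] and shifted long codes in the spirit of [18], [19]. Its analysis divides by a survival function, as in the Donsker-Varadhan formula [20].

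### C. Contributions

We work with weighted digraphs in which every non-stubborn agent has a path from a stubborn one. Each edge may be modified once, and an added edge may be a self-loop. Let $\theta$ be the coefficient of the initial opinion of $s$ in its final opinion before any modification, and define

$$\rho(\theta,\kappa)=\frac{\theta(e^{\kappa}-1)}{1+\theta(e^{\kappa}-1)}. \tag{1}$$

- First, the endorser-based heuristic of [1] obtains at least the fraction $1-e^{-\theta}$ of the optimal increase in influence centrality. This constant is tight for every rational $\theta$ (Theorem 1).
- Second, a greedy rule that scores edges against a target value obtains the fraction $\rho(\theta,1)-\varepsilon$. With $\lceil\kappa N\rceil$ modifications, it obtains the fraction $\rho(\theta,\kappa)-\varepsilon$ of the best increase possible with $N$ (Theorem 2).
- Finally, under the UGC, obtaining $\rho(\theta,\kappa)+\varepsilon$ is NP-hard for all fixed rational $\theta$ and $\kappa$, even with two stubborn agents (Theorem 3).

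### D. Organisation of the paper

Sec. II collects the tools, and Sec. III states the problems. Sec. IV describes the joint effect of several modifications. Sec. V contains the main results, and Sec. VI concludes. The longer proofs are in Appendices A and B.

## II. PRELIMINARIES

### A. Notations

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for the $i$th standard basis vector. A digraph $\mathcal G=(\mathcal V,\mathcal E)$ has adjacency matrix $W$, where $w_{ij}>0$ if and only if $(j,i)\in\mathcal E$. In that case we say that $i$ *listens to* $j$. We abbreviate $T\cup\{u\}$ to $T+u$.

### B. Submodular functions

A set function $\Psi$ is submodular if $\Psi(T+u)-\Psi(T)\ge\Psi(T'+u)-\Psi(T')$ whenever $T\subseteq T'$ and $u\notin T'$.

**Lemma 1** ([4]). *Let $\Psi$ be non-decreasing and submodular, and let $|T^*|\le N$.*

1. *If $\Psi(T)<\Psi(T^*)$, then some $u\in T^*\setminus T$ satisfies $\Psi(T+u)-\Psi(T)\ge(\Psi(T^*)-\Psi(T))/N$.*
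2. *The set $T$ obtained from $\emptyset$ by $M$ greedy additions satisfies $\Psi(T^*)-\Psi(T)\le e^{-M/N}(\Psi(T^*)-\Psi(\emptyset))$.*

### C. Fourier analysis

Give $\mathbb Z_k^L$ the uniform measure, and expand $g:\mathbb Z_k^L\to\mathbb R$ in characters as $g=\sum_\tau\hat g(\tau)\chi_\tau$. The degree of $\tau$ is its number of non-zero coordinates, and $g^{\le d}$ is the part of $g$ of degree at most $d$. Define

$$\operatorname{Inf}_l(g)=\sum_{\tau_l\ne0}|\hat g(\tau)|^2=\tfrac12\,\mathbb E\,(g(z)-g(z'))^2,$$

where $z'$ is $z$ with coordinate $l$ resampled uniformly. This quantity is convex in $g$. If $|g|\le1$, then $\sum_l\operatorname{Inf}_l(g^{\le d})\le d$. For $g$ of degree at most $d$, hypercontractivity [21, Ch. 10] gives

$$\mathbb E\,g^4\le(9k)^d\,(\mathbb E\,g^2)^2. \tag{2}$$

### D. Unique games

A unique game is a bipartite multigraph $(X,Y,Q)$ without isolated vertices, with a permutation $\pi_q$ of $[L]$ for each constraint $q\in Q$. A labelling $\ell:X\cup Y\to[L]$ satisfies $q=(x,y)$ if $\pi_q(\ell(x))=\ell(y)$. The value of the game is the largest fraction of constraints satisfied by one labelling.

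The UGC [15] states that for every $\varepsilon_0>0$ there is an $L$ for which it is NP-hard to distinguish value at least $1-\varepsilon_0$ from value at most $\varepsilon_0$.

## III. PROBLEM FORMULATION

### A. FJ model

Let $W$ be row-stochastic and let $\beta=\operatorname{diag}(\beta_1,\dots,\beta_n)$ with $\beta_i\in[0,1]$. Agent $i$ is stubborn if $\beta_i>0$. With $P=(I-\beta)W$, the opinions evolve as

$$\mathbf x(k+1)=P\mathbf x(k)+\beta\mathbf x(0).$$

**Assumption 1.** Every non-stubborn agent has a path from a stubborn agent.

Under this assumption, $F=(I-P)^{-1}$ exists and is non-negative, and the opinions converge to $F\beta\mathbf x(0)$. The influence centrality of a stubborn agent $s$ is $c_s=\beta_s\mathbf 1^TF\mathbf e_s/n$.

**Definition 1.** The *self-reliance* of $s$ is $\theta=\beta_sF_{ss}$, evaluated in the unmodified network.

We use the standard random-walk interpretation [5]. A walk at agent $i$ stops with probability $\beta_i$. Otherwise it steps to $j$ with probability $w_{ij}$, thereby *using* the edge $(j,i)$. Then $F_{ij}$ is the expected number of visits to $j$ from $i$, and $\beta_sF_{is}$ is the probability of stopping at $s$. In particular, $\beta_s\le\theta\le1$.

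### B. Edge modifications

Fix $\zeta\in(0,1)$. For $(d,b)\in\mathcal E$ and $a\in\mathcal V$, the modification $(a,b,d)$ adds $\zeta w_{bd}\,\mathbf e_b(\mathbf e_a-\mathbf e_d)^T$ to $W$, where $w_{bd}$ is the original weight. These are the modifications allowed in the maximisation problem of [1, Sec. V]. As in the algorithms there, each edge $(d,b)$ is modified at most once. No edge disappears, so Assumption 1 is preserved.

### C. Problems of interest

Let $c_0$ be the initial value of $c_s$, and let $c^*$ be its largest value after at most $N$ modifications. An algorithm has *ratio* $\rho$ if its output satisfies

$$c_s-c_0\ge\rho\,(c^*-c_0).$$

For $\rho\le1$, this also implies $c_s\ge\rho c^*$. All inputs are rational.

**Problem 1:** *What is the worst-case ratio of the endorser-based heuristic of [1] on networks with self-reliance $\theta$?*

**Problem 2:** *What is the best ratio attainable in polynomial time on these networks, and how does it change if $\lceil\kappa N\rceil$ modifications are allowed?*

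## IV. EDGE MODIFICATIONS AND INFLUENCE CENTRALITY

### A. The choice of the source

In [1], the source $a$ is restricted to an endorser of $s$, such as $s$ itself, to shorten the search. This restriction loses nothing.

**Lemma 2.** *In any collection of modifications, replacing every source $a$ by $s$ does not decrease $c_s$.*

*Proof.* Let $P'$ and $P''$ be the matrices before and after the replacement, and let $\mathbf h=\beta_s(I-P')^{-1}\mathbf e_s$. A walk must visit $s$ to stop there, so $h_a\le h_s$ for every $a$. Hence $P''\mathbf h\ge P'\mathbf h$, which gives $(I-P'')\mathbf h\le\beta_s\mathbf e_s$. Multiplying by $(I-P'')^{-1}\ge0$ and averaging the entries proves the claim. ∎

A solution is therefore a set $T\subseteq\mathcal E$. We write $c(T)$ and $F(T)$ for $c_s$ and $F$ after applying $(s,b,d)$ for every $(d,b)\in T$.

**Remark 1.** For $b=s$, this modification adds a self-loop. Our algorithmic guarantees also hold, with the same proofs, when the algorithm and the optimum are both confined to a prescribed set of edges. One may thus exclude the edges into $s$. We claim no guarantee for the variant that permits $b=s$ but forbids $a=b$.

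### B. The relation between feedback and influence centrality

In the network modified by $T$, let $f(T)$ be the probability that a walk from a uniformly random agent visits $s$, counting its starting point. Let $r(T)$ be the probability that a walk forced to take one step from $s$ returns to $s$. Put

$$D(T)=1-(1-\beta_s)\,r(T).$$

**Lemma 3.** *The functions $f$ and $r$ are non-decreasing and submodular, and*

$$F_{ss}(T)=\frac1{D(T)},\qquad c(T)=\frac{\beta_sf(T)}{D(T)},\qquad \beta_s\le D(T)\le D(\emptyset)=\frac{\beta_s}{\theta}. \tag{3}$$

*Consequently, for every $\lambda\ge0$, the function*

$$\Psi_\lambda(T)=\beta_sf(T)-\lambda D(T)=(c(T)-\lambda)\,D(T) \tag{4}$$

*is non-decreasing and submodular.*

*Proof.* The modified walk follows the original one, except that each use of an edge of $T$ is independently diverted to $s$ with probability $\zeta$. If the original walk uses the edge $u$ exactly $n_u$ times, then

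$$1-f(T)=\mathbb E\Big[\mathbf 1\{\text{the original walk never visits }s\}\prod_{u\in T}(1-\zeta)^{n_u}\Big].$$

Adding $u$ to $T$ lowers the product by $1-(1-\zeta)^{n_u}$ times its current value. This decrease is non-negative and shrinks as $T$ grows, which proves the claim for $f$. The same argument applies to $r$.

Each visit to $s$ is followed by another with probability $(1-\beta_s)r(T)$, so $F_{ss}(T)=1/D(T)$. Moreover, $F_{is}(T)$ equals $F_{ss}(T)$ times the probability of visiting $s$ from $i$. The remaining statements follow. ∎

**Remark 2.** Up to sign, $D$ and $f$ are the weights of the self-loop at $s$ and of the edge from $s$ to the average opinion in the Kron-reduced graph used to prove [1, Theorem 4]. If $\beta_s=1$, or if no other stubborn agent has a path to $s$, then $\theta=1$. In that case $D$ is constant and $c$ is submodular.

### C. Gated chains

Both negative results use the following construction.

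**Definition 2.** A *gated chain* is a finite Markov chain with rational transition probabilities and an absorbing state $t$ reachable from every state. It has two start states $o_1,o_2$, possibly equal. Some states other than $t,o_1,o_2$ are designated as *gates*. For a set $A$ of gates, let $\varphi_i(A)$ be the probability of visiting $A$ from $o_i$, and put

$$C(A)=\frac{\theta\,\varphi_1(A)}{1-(1-\theta)\,\varphi_2(A)}. \tag{5}$$

**Lemma 4.** *Fix rationals $\theta\in(0,1]$ and $\zeta,\varepsilon\in(0,1)$. Consider an integer $M\ge1$ and a gated chain whose expected absorption time from each start state is at most $H$. In time polynomial in $M$, $H$ and the size of the chain, one can build a weakly connected network satisfying Assumption 1 such that:*

1. *Its only stubborn agents are $s$ and $t$, and both $\beta_s$ and the self-reliance of $s$ equal $\theta$.*
2. *Each gate owns two edges. If $A_T$ is the set of gates owning an edge of $T$, then $|c(T)-C(A_T)|\le\varepsilon$ whenever $|T|\le M$.*

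The proof is in Appendix A.

**Example 1.** Let the chain move from $o_1=o_2$ to one of $N$ gates uniformly, and then to $t$. A set of $j$ gates has value $\theta j/(N-(1-\theta)j)$. For $\theta<1$ this is strictly convex in $j$, so $c$ need not be submodular.

## V. INFLUENCE MAXIMISATION USING EDGE MODIFICATIONS

### A. Endorser-based heuristic

We consider [1, Algorithm 3] with $a=s$. In each of $N$ rounds, it adds the unused edge $u$ that maximises $c(T+u)$.

**Theorem 1.** *Under Assumption 1, the endorser-based heuristic has ratio $1-e^{-\theta}$. For all rationals $\theta\in(0,1]$ and $\zeta\in(0,1)$, it has no larger ratio on the class of networks with two stubborn agents and self-reliance $\theta$.*

The proof is in Appendix A.

Theorem 1 answers Problem 1. In the worst case, the heuristic spends its whole budget on spreading the opinion of $s$. Shielding $s$ looks unprofitable in every round, because its value is judged by the influence that $s$ has so far.

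### B. Target-based algorithm

Algorithm 1 instead values shielding according to the influence $\lambda$ that $s$ is meant to reach. It selects edges greedily for $\Psi_\lambda=(c-\lambda)/F_{ss}$ and finds the target by bisection.

**Algorithm 1** Target-based selection of edge modifications

*Input:* $W,\beta,s,\zeta,N$, a budget factor $\kappa>0$ and an accuracy $\varepsilon\in(0,1)$.

1. Compute $F$, $c_0$, $\theta$ and $\Delta_1=\max_u c(\{u\})-c_0$.
2. Set $\lambda_-\gets c_0$, $\lambda_+\gets c_0+N\Delta_1/\theta$ and $T_{\rm out}\gets\emptyset$.
3. Repeat $\lceil\log_2(N/(\theta\varepsilon))\rceil$ times:
   - Set $\lambda\gets(\lambda_-+\lambda_+)/2$ and $T\gets\emptyset$.
   - For $\lceil\kappa N\rceil$ rounds, or until no edge remains, add the unused edge $u$ that maximises $(c(T+u)-\lambda)/F_{ss}(T+u)$.
   - If $c(T)\ge\lambda$, set $\lambda_-\gets\lambda$ and $T_{\rm out}\gets T$. Otherwise set $\lambda_+\gets\lambda$.
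4. Return $T_{\rm out}$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 uses at most $\lceil\kappa N\rceil$ modifications and has ratio $\rho(\theta,\kappa)-\varepsilon$. It takes $O\big(n^3+\lceil\kappa N\rceil n^2\lceil\log_2(N/(\theta\varepsilon))\rceil\big)$ arithmetic operations.*

The proof is in Appendix A.

For $\kappa=1$, the odds $\rho/(1-\rho)$ of the limiting ratios are $(e-1)\theta$ for Algorithm 1 and $e^\theta-1$ for the heuristic. By strict convexity of the exponential, the former is larger for every $\theta\in(0,1)$. The quotient of the two ratios tends to $e-1$ as $\theta\to0$.

| $\theta$ | 0.1 | 0.5 | 0.9 | 1 |
|---|---|---|---|---|
| $1-e^{-\theta}$ | 0.095 | 0.393 | 0.593 | 0.632 |
| $\rho(\theta,1)$ | 0.147 | 0.462 | 0.607 | 0.632 |

### C. Optimality of the target-based algorithm

**Theorem 3.** *Assume the UGC. Fix rationals $\theta\in(0,1]$, $\zeta,\varepsilon\in(0,1)$ and $\kappa>0$. Consider networks satisfying Assumption 1 with two stubborn agents, self-reliance $\theta=\beta_s$ and $c_0\le\varepsilon$. Given such a network and a budget $N$, it is NP-hard to distinguish the following cases:*

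1. *Some $N$ modifications give $c_s\ge1-\varepsilon$.*
2. *Every collection of at most $\lceil\kappa N\rceil$ modifications gives $c_s\le\rho(\theta,\kappa)+\varepsilon$.*

The proof is in Appendix B.

An algorithm with a constant ratio above $\rho(\theta,\kappa)$ would distinguish the two cases for small $\varepsilon$. Thus, under the UGC and $\mathrm P\ne\mathrm{NP}$, Theorems 2 and 3 answer Problem 2.

**Remark 3.** Under these hypotheses, no positive constant ratio is attainable in polynomial time uniformly in $\theta$. The loss can, however, be offset by a logarithmic increase in the budget. By (1), the threshold for securing half of the optimal increase is $\kappa=\ln(1+1/\theta)$.

## VI. CONCLUSION

The self-reliance $\theta$ of the promoted agent governs how well its influence can be maximised by edge modifications. The endorser-based heuristic has worst-case ratio $1-e^{-\theta}$. Scoring edges against a target raises the ratio, up to an arbitrarily small loss, to $(e-1)\theta/(1+(e-1)\theta)$. Under the UGC, exceeding this value on general weighted digraphs is NP-hard. Whether better ratios are possible on unweighted undirected networks is left open.

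## APPENDIX A

**Proof of Lemma 4.** Put $\eta=\varepsilon\theta/3$, $\gamma=\eta\zeta$ and $B=\lceil M(H+1)/\eta\rceil$. A *link* of mass $p$ from $i$ to $j$ consists of $B$ new relay agents. Agent $i$ listens to each relay with weight $p/B$, and each relay listens only to $j$.

Create an agent for each state of the chain, and proceed as follows.

- For a non-gate $i\ne t$, replace each transition $i\to j$ of probability $p$ by a link of mass $p$.
- For a gate $i$, add a partner $i'$. Agent $i$ listens only to $i'$, and $i'$ listens to $i$ with weight $1-\gamma$. These are the two edges owned by the gate. Replace each transition $i\to j$ of probability $p$ by a link of mass $\gamma p$ from $i'$ to $j$.
- Add $s$, with $\beta_s=\theta$ and a link of mass 1 to $o_2$. Let $\beta_t=1$, and let $t$ listen only to $s$.
- Add $B$ relays that listen only to $o_1$. Add audience agents, each listening equally to these relays, until they form at least a fraction $1-\eta$ of all agents.

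All agents other than $s$ and $t$ are non-stubborn. Every agent has a path from $t$, so the network is weakly connected and Assumption 1 holds. No walk enters $s$, because walks stop at $t$. Hence $r(\emptyset)=0$, and the self-reliance is $\theta$.

An unmodified walk from an audience agent follows the chain from $o_1$, and a walk leaving $s$ follows it from $o_2$. Either walk crosses at most $H+1$ links in expectation, each through a uniformly chosen relay. The probability that it uses a link edge belonging to $T$ is therefore at most $M(H+1)/B\le\eta$.

If the chain avoids $A_T$, the walk uses no gate edge of $T$. If the chain enters a gate of $A_T$, the walk leaves that gate undiverted with probability at most

$$\sum_{j\ge0}\gamma\,\big((1-\gamma)(1-\zeta)\big)^j\le\gamma/\zeta=\eta.$$

It follows that $|r(T)-\varphi_2(A_T)|\le\eta$ and $|f(T)-\varphi_1(A_T)|\le2\eta$. On $[0,1]^2$, the partial derivatives of $\theta f/(1-(1-\theta)r)$ in $f$ and $r$ are bounded by $1$ and $1/\theta$. Hence $|c(T)-C(A_T)|\le3\eta/\theta=\varepsilon$. ∎

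**Proof of Theorem 1.** Let $T^*$ be optimal, and suppose that $\lambda=c(T)<c^*$. By (3) and (4), $\Psi_\lambda(T)=0$ and $\Psi_\lambda(T^*)\ge\beta_s(c^*-\lambda)$. Lemma 1 gives an unused edge $u$ with $\Psi_\lambda(T+u)\ge\beta_s(c^*-\lambda)/N$. Dividing by $D(T+u)\le\beta_s/\theta$ yields

$$c(T+u)-c(T)\ge\frac\theta N\,(c^*-c(T)). \tag{6}$$

Since $c$ is non-decreasing, the gap after $N$ rounds is at most $(1-\theta/N)^N(c^*-c_0)\le e^{-\theta}(c^*-c_0)$.

For tightness, define

$$p_j=\frac1{N-1}\Big(1-\frac\theta{N-1}\Big)^{j-1},\qquad j\in[N].$$

Their sum tends to $(1-e^{-\theta})/\theta<1$, so it is below 1 for large $N$. Consider the following gated chain. From $o_1$ it moves to the $j$th *decoy* gate with probability $p_j$, and to $o_2$ with the remaining probability. Every decoy leads to $o_2$. From $o_2$ it moves uniformly to one of $N$ *main* gates, and then to $t$. The set of all main gates has value 1.

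Let $A_j$ consist of the first $j$ decoys. By (5),

$$C(A_j)=\theta(p_1+\dots+p_j)=1-\Big(1-\frac\theta{N-1}\Big)^j.$$

For $j<N$, adding decoy $j+1$ increases the value by $\theta(1-C(A_j))/(N-1)$. Any later decoy gives strictly less. Adding a main gate changes the value to $((N-1)C(A_j)+\theta)/(N-1+\theta)$. This is an increase of $\theta(1-C(A_j))/(N-1+\theta)$, which is again strictly less. An edge that adds no new gate leaves $C$ unchanged.

Apply Lemma 4 with $M=N$ and with $\varepsilon$ below half of the smallest of these margins. By induction, the heuristic selects an edge of decoy $j$ in round $j$. Its output has value at most $C(A_N)+\varepsilon$, whereas $c_0\le\varepsilon$ and $c^*\ge1-\varepsilon$. Letting $\varepsilon\to0$ and then $N\to\infty$ completes the proof. ∎

**Proof of Theorem 2.** Put $\lambda_0=c_0+\rho(\theta,\kappa)(c^*-c_0)$. Let $T$ be the set built for a target $\lambda\in[c_0,\lambda_0]$. Lemmas 1 and 3 give

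$$
\begin{aligned}
\Psi_\lambda(T)&\ge(1-e^{-\kappa})\Psi_\lambda(T^*)+e^{-\kappa}\Psi_\lambda(\emptyset)\\
&\ge\frac{\beta_se^{-\kappa}}\theta\Big[\theta(e^\kappa-1)(c^*-\lambda)-(\lambda-c_0)\Big].
\end{aligned}
$$

The bracket is decreasing in $\lambda$ and vanishes at $\lambda_0$. Hence $c(T)\ge\lambda$, so a target can fail only if it exceeds $\lambda_0$.

By (6) with $T=\emptyset$, initially $\lambda_+\ge c^*\ge\lambda_0$. Thus $\lambda_+\ge\lambda_0$ and $c(T_{\rm out})\ge\lambda_-$ hold throughout. At termination,

$$\lambda_+-\lambda_-\le\varepsilon\Delta_1\le\varepsilon(c^*-c_0),$$

which proves the ratio.

Computing $F$ takes $O(n^3)$ operations. With $y=(1-\beta_b)\zeta w_{bd}$, the Sherman-Morrison formula shows that $(s,b,d)$ changes $F$ to

$$F+\frac{y\,F\mathbf e_b(\mathbf e_s-\mathbf e_d)^TF}{1-y(F_{sb}-F_{db})}.$$

Given $F$ and its column sums, each score therefore takes $O(1)$ operations. Each round, including the update, takes $O(n^2)$. ∎

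## APPENDIX B

Theorem 3 follows from the next lemma and Lemma 4. When $o_1=o_2$, we write $\varphi$ for $\varphi_1=\varphi_2$.

**Lemma 5.** *For every integer $k\ge2$ there is an $\varepsilon_0>0$ with the following property. For each fixed $L$, a unique game with $L$ labels can be transformed in polynomial time into a gated chain with $o_1=o_2$ and an integer $N$ with $k\le N=O(|Q|)$. The expected absorption time is bounded in terms of $k$ and $L$, and:*

1. *If the game has value at least $1-\varepsilon_0$, then some set $A$ of $N$ gates has $\varphi(A)\ge1-4/\sqrt k$.*
2. *If the game has value at most $\varepsilon_0$, then every set $A$ of gates has $\varphi(A)\le1-e^{-|A|/N}+3/k$.*

The chain carries $L$ counters modulo $k$. A good labelling identifies one counter, which passes through zero about once. In the absence of such a labelling, no set of gates does appreciably better than a Poisson process with the same expected number of visits.

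*Proof.* **Step 1: The construction.** Set $J=8k^5$ and $d_1=1$. For $j\in[J]$, define recursively

$$\sigma_j=\frac1{32k^9(9k)^{d_j}d_j^2},\qquad d_{j+1}=\frac J{\sigma_j},\qquad\omega_j=\frac1{J\sigma_j}. \tag{7}$$

The numbers $1/\sigma_j$ are increasing integers. Let $\Omega=\sum_j\omega_j\le1/\sigma_J$ and $\varepsilon_0=\sigma_J/(2k^2)$. None of these parameters depends on $L$.

The ordinary states are triples $(i,y,z)$ with stage $i\in[k]$, vertex $y\in Y$ and word $z\in\mathbb Z_k^L$. Let $\mu$ be the law of $(y,z)$ in which $y$ is the endpoint of a uniform constraint and $z$ is independent and uniform. The start state moves to $(1,y,z)$ with $(y,z)\sim\mu$.

At an ordinary state, one of the following moves is chosen with probability proportional to its rate.

- *Advance*, at rate 1. Increase $i$ by one, or move to $t$ if $i=k$.
- *Noise*, at rate $k^{-2}$ for each $l\in[L]$. Resample $z_l$ uniformly.
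- *Gate move of type $j$*, at rate $\omega_j$ for each $j\in[J]$. Choose a uniform constraint $q=(x,y)$ at $y$, and put $z'=z\circ\pi_q$. Draw $\xi\in\{0,1\}^L$ with independent Bernoulli$(\sigma_j)$ entries, and move to the gate $(i,j,x,z',\xi)$. From that gate, choose a uniform constraint $q'=(x,y')$ at $x$, and move to $(i,y',(z'+\xi)\circ\pi_{q'}^{-1})$.

The rates do not depend on the state, and every move preserves $\mu$. Within a stage, the expected number of moves of each type equals its rate. The expected absorption time is thus $1+k(1+Lk^{-2}+2\Omega)$. The expected number of visits to the gate $g=(i,j,x,z,\xi)$ is

$$p(g)=\omega_j\,\frac{\deg x}{|Q|}\,k^{-L}\,{\Pr}_j(\xi),$$

where $\Pr_j$ is the law of $\xi$ in a move of type $j$.

Put $N=J|Q|k^L\prod_j\sigma_j^{-L}$, so that every $Np(g)$ is an integer. Replace $g$ by $Np(g)$ copies, one of which is chosen uniformly at each visit. These copies are the gates of the final chain, which has polynomial size.

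For a set $A$ of copies, let $\alpha_{ij}(x,z,\xi)\in[0,1]$ be the fraction of the copies of $(i,j,x,z,\xi)$ that lie in $A$. Then

$$\frac{|A|}N=\sum_{i=1}^km_i,\qquad m_i=\sum_j\omega_j\,\mathbb E\,\alpha_{ij}. \tag{8}$$

In expectations over gates, $x$ is drawn proportionally to its degree, $z$ is uniform and $\xi\sim\Pr_j$, all independently.

**Step 2: Games of large value.** Let $\ell$ satisfy at least a fraction $1-\varepsilon_0$ of the constraints. Let $A$ contain all copies of the gates with $z_{\ell(x)}=0$ and $\xi_{\ell(x)}=1$. Then $\mathbb E\,\alpha_{ij}=\sigma_j/k$, so $|A|=N$ by (8).

At an ordinary state, call $z_{\ell(y)}$ the *counter*. Call a gate move with $\xi_{\ell(x)}=1$ a *tick*. Both constraints in a gate move are uniformly distributed. Hence a violated constraint is used with probability at most $2k\Omega\varepsilon_0\le1/k$. The counter is resampled by noise with probability at most $k\cdot k^{-2}=1/k$. Outside these two events, the counter increases by one at each tick and otherwise stays fixed.

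Ticks have rate $\sum_j\omega_j\sigma_j=1$ at every ordinary state. Their total number $Z$ is therefore a sum of $k$ independent geometric variables with mean 1 and variance 2. It is independent of the initial counter $z_0$.

Let $U\in[k]$ satisfy $z_0+U-1\equiv0\pmod k$, so that $U$ is uniform. If neither exceptional event occurs and $Z\ge U$, the $U$th tick visits $A$. Finally,

$$\Pr(Z<U)=\frac{\mathbb E\max(k-Z,0)}k\le\frac{\sqrt{2k}}k.$$

Thus $\varphi(A)\ge1-2/k-\sqrt{2/k}\ge1-4/\sqrt k$.

**Step 3: An inequality for the survival probability.** From now on, suppose that the value is at most $\varepsilon_0$, and fix any $A$. Let $u_i(y,z)$ be the probability of avoiding $A$ from $(i,y,z)$, with $u_{k+1}=1$. Conditioning on the first move gives

$$(1+Lk^{-2}+\Omega)\,u_i=u_{i+1}+k^{-2}\sum_lE_lu_i+\sum_j\omega_jK_{ij}u_i. \tag{9}$$

Here $E_l$ averages over coordinate $l$. The operator $K_{ij}$ averages over a gate move of type $j$, weighted by $1-\alpha_{ij}$.

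Put $v_i=1/k+(1-1/k)u_i$, which takes values in $[1/k,1]$. Since $K_{ij}1\le1$, the functions $v_i$ satisfy (9) with "$\ge$" in place of "$=$". Fix $i$ and write $v=v_i$. Dividing by $v$ and averaging over $\mu$ gives

$$\mathbb E\frac{v_{i+1}}v-1\le k^{-2}\sum_l\Big(1-\mathbb E\frac{E_lv}v\Big)+\sum_j\omega_j\Big(1-\mathbb E\frac{K_{ij}v}v\Big). \tag{10}$$

Write $v_y=v(y,\cdot)$ and $\mathcal I=\mathbb E_y\sum_l\operatorname{Inf}_l(v_y)$. Let $v'$ be the value of $v$ after coordinate $l$ is resampled. The pair $(v,v')$ is exchangeable, so

$$\mathbb E\frac{E_lv}v=1+\mathbb E\frac{(v-v')^2}{2vv'}\ge1+\mathbb E_y\operatorname{Inf}_l(v_y).$$

The noise terms in (10) therefore total at most $-k^{-2}\mathcal I$.

For the gate terms, define

$$\bar v_x(z)=\mathbb E_{q=(x,y)}\,v_y(z\circ\pi_q^{-1}),$$

where $q$ is a uniform constraint at $x$. Given the gate, the incoming and outgoing constraints are independent and uniform at $x$. Jensen's inequality for the reciprocal yields

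$$\mathbb E\frac{K_{ij}v}v\ge\mathbb E\Big[(1-\alpha_{ij})\frac{\bar v_x(z+\xi)}{\bar v_x(z)}\Big].$$

The quotient on the right has mean at least 1, because its logarithm has mean 0. It is also at most $1+k|\Delta|$, where $\Delta=\bar v_x(z+\xi)-\bar v_x(z)$. Hence

$$1-\mathbb E\frac{K_{ij}v}v\le\mathbb E\,\alpha_{ij}+k\,\mathbb E\big[\alpha_{ij}|\Delta|\big].$$

Split $\Delta=\Delta_j^{\rm lo}+\Delta_j^{\rm hi}$, where $\Delta_j^{\rm lo}$ is the increment of $\bar v_x^{\le d_j}$. For $\alpha\in[0,1]$ and $w\ge0$, considering the cases $w\le k^{-2}$ and $w>k^{-2}$ shows that

$$\alpha w\le k^{-2}\alpha+k^6w^4\qquad\text{and}\qquad\alpha w\le k^{-2}\alpha+k^2w^2.$$

Apply the first bound to $|\Delta_j^{\rm lo}|$ and the second to $|\Delta_j^{\rm hi}|$. Then (10) becomes

$$\mathbb E\frac{v_{i+1}}v-1\le\Big(1+\frac2k\Big)m_i-\frac{\mathcal I}{k^2}+k^7\sum_j\omega_j\mathbb E(\Delta_j^{\rm lo})^4+k^3\sum_j\omega_j\mathbb E(\Delta_j^{\rm hi})^2. \tag{11}$$

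**Step 4: The low degrees.** Fix $j$, and abbreviate $d=d_j$ and $\sigma=\sigma_j$. Let

$$I_l(x)=\operatorname{Inf}_l(\bar v_x^{\le d}),\qquad I'_l(y)=\operatorname{Inf}_l(v_y^{\le d}).$$

Each family sums over $l$ to at most $d$. By convexity, $I_l(x)\le\mathbb E_{q=(x,y)}I'_{\pi_q(l)}(y)$.

Label all vertices independently. Give $x$ the label $l$ with probability at least $I_l(x)/d$, and give $y$ the label $l$ with probability at least $I'_l(y)/d$. The expected fraction of satisfied constraints is at most $\varepsilon_0\le\sigma$. Therefore

$$\mathbb E_x\sum_lI_l(x)^2\le\mathbb E_{q=(x,y)}\sum_lI_l(x)\,I'_{\pi_q(l)}(y)\le d^2\sigma. \tag{12}$$

For fixed $x$ and $\xi$, the increment $\Delta_j^{\rm lo}$ has degree at most $d$ in $z$. Its Fourier coefficients are those of $\bar v_x^{\le d}$ multiplied by $\chi_\tau(\xi)-1$. This factor has modulus at most 2, and it vanishes unless the supports of $\tau$ and $\xi$ meet. Thus

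$$\mathbb E_z(\Delta_j^{\rm lo})^2\le4\sum_l\xi_lI_l(x).$$

Using (2), the independence of the $\xi_l$, (12) and (7), we obtain

$$\mathbb E(\Delta_j^{\rm lo})^4\le16(9k)^d\Big(\sigma^2d^2+\sigma\,\mathbb E_x\sum_lI_l(x)^2\Big)\le32(9k)^dd^2\sigma^2=k^{-9}\sigma.$$

Since $\sum_j\omega_j\sigma_j=1$, the third term on the right of (11) is at most $k^{-2}$.

**Step 5: The high degrees.** Let $V_d$ be the squared norm of the part of $\bar v_x$ of degree exactly $d$, averaged over $x$. By convexity,

$$\sum_ddV_d=\mathbb E_x\sum_l\operatorname{Inf}_l(\bar v_x)\le\mathcal I.$$

A support of size $d$ meets the support of $\xi$ with probability at most $\min(1,d\sigma_j)$. For $d>d_{j+1}$, (7) gives $1\le d\sigma_j/J$. Hence

$$\mathbb E(\Delta_j^{\rm hi})^2\le4\sum_{d>d_j}V_d\min(1,d\sigma_j)\le4\sigma_j\Big(\sum_{d_j<d\le d_{j+1}}dV_d+\frac{\mathcal I}J\Big).$$

The intervals $(d_j,d_{j+1}]$ are disjoint, and $\omega_j\sigma_j=1/J$. The last term of (11) is therefore at most $8k^3\mathcal I/J=\mathcal I/k^2$, which is cancelled by the noise term.

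**Step 6: Summing over the stages.** Steps 3 to 5, together with $\ln w\le w-1$, give

$$\mathbb E\ln v_{i+1}-\mathbb E\ln v_i\le(1+2/k)\,m_i+k^{-2}.$$

Put $m=|A|/N$. Summing over $i$ and using (8) and $v_{k+1}=1$ yields $\mathbb E\ln v_1\ge-m-(2m+1)/k$. By Jensen's inequality and the bound $(2m+1)e^{-m}\le2$,

$$\mathbb E\,v_1\ge e^{-m}\Big(1-\frac{2m+1}k\Big)\ge e^{-m}-\frac2k.$$

Since $u_1\ge v_1-1/k$, we conclude that $1-\varphi(A)=\mathbb E\,u_1\ge e^{-m}-3/k$. ∎

**Proof of Theorem 3.** The function $\psi(p)=\theta p/(1-(1-\theta)p)$ is continuous and increasing on $[0,1]$. It satisfies $\psi(0)=0$, $\psi(1)=1$ and $\psi(1-e^{-\kappa})=\rho(\theta,\kappa)$. Choose $k$ so large that both arguments below lie in $[0,1]$ and

$$\psi(1-4/\sqrt k)\ge1-\frac\varepsilon2,\qquad\psi(1-e^{-\kappa}+4/k)\le\rho(\theta,\kappa)+\frac\varepsilon2.$$

Take $\varepsilon_0$ from Lemma 5, and then take $L$ from the UGC. Given a game, build the chain of Lemma 5. Apply Lemma 4 to it with accuracy $\varepsilon/2$ and $M=\max(N,\lceil\kappa N\rceil)$. The construction takes polynomial time. Here $C(A)=\psi(\varphi(A))$, and in particular $c_0\le\varepsilon/2$.

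Suppose that the game has value at least $1-\varepsilon_0$. Modifying one edge of each of the $N$ gates given by Lemma 5 yields $c_s\ge1-\varepsilon$.

Suppose instead that the value is at most $\varepsilon_0$. By Lemma 2, it suffices to bound $c(T)$ for $|T|\le\lceil\kappa N\rceil$. Since $N\ge k$, we have $|A_T|/N\le\kappa+1/k$. Lemma 5 then gives $\varphi(A_T)\le1-e^{-\kappa}+4/k$, and hence $c(T)\le\rho(\theta,\kappa)+\varepsilon$. ∎

## REFERENCES

[1] A. Shrinate, A. Seshadri, T. Tripathy, L. Behera, L. Wang, and K. H. Johansson, "Influence enhancement in opinion dynamics using edge modification: A Kron reduction-based approach," arXiv:2609.13895, 2026.

[2] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, 1990.

[3] N. E. Friedkin, "The problem of social control and coordination of complex systems in sociology: A look at the community cleavage problem," *IEEE Control Syst. Mag.*, vol. 35, 2015.

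[4] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Math. Program.*, vol. 14, 1978.

[5] A. Gionis, E. Terzi, and P. Tsaparas, "Opinion maximization in social networks," in *Proc. SDM*, 2013.

[6] L. Wang, Y. Xing, Y. Yi, M. Cao, and K. H. Johansson, "Adding links wisely: How an influencer seeks for leadership in opinion dynamics?" arXiv:2506.12463, 2025.

[7] L. Zhu and Z. Zhang, "Opinion maximization in social networks via link recommendation," *Theor. Comput. Sci.*, vol. 1033, 2025.

[8] C. Coupette, S. Neumann, and A. Gionis, "Reducing exposure to harmful content via graph rewiring," in *Proc. KDD*, 2023.

[9] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *Proc. ICML*, 2011.

[10] W. Dinkelbach, "On nonlinear fractional programming," *Manage. Sci.*, vol. 13, 1967.

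[11] W. Bai, R. Iyer, K. Wei, and J. Bilmes, "Algorithms for optimizing the ratio of submodular functions," in *Proc. ICML*, 2016.

[12] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[13] M. P. Johnson and A. Gutfraind, "Evader interdiction and collateral damage," arXiv:1108.0894, 2011.

[14] P. Liu and B. Tao, "Algorithms and complexity of influence maximization on directed acyclic graphs," arXiv:2606.00585, 2026.

[15] S. Khot, "On the power of unique 2-prover 1-round games," in *Proc. STOC*, 2002.

[16] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, Sept. 2026.

[17] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, vol. 37, 2007.

[18] O. Svensson, "Hardness of vertex deletion and project scheduling," *Theory Comput.*, vol. 9, 2013.

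[19] E. Lee, "Improved hardness for cut, interdiction, and firefighter problems," in *Proc. ICALP*, 2017.

[20] M. D. Donsker and S. R. S. Varadhan, "On a variational formula for the principal eigenvalue for operators with maximum principle," *Proc. Natl. Acad. Sci. USA*, vol. 72, 1975.

[21] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
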